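# Sharp complexity of trust-region methods based on probabilistic models with unbounded Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region methods of Gratton, Royer, Vicente, and Zhang need accurate models only with a conditional probability $p>p_0$, where $p_0$ is determined by the radius update factors. Their analysis, however, requires a uniform bound on every model Hessian. We ask with what probability $r$ this bound has to hold. Let $q=2$ for the first-order method and $q=3$ for the second-order one. For $p>p_0$ and objectives that are bounded below and have Lipschitz derivatives, we prove that the worst case expected number of iterations is of exact order $\epsilon^{-q}$ if $r>1-p_0$, $\epsilon^{-q}\ln(1/\epsilon)$ if $r=1-p_0$, and $\epsilon^{-q-\theta}$ if $r<1-p_0$. Here $\theta>0$ solves an explicit scalar equation. The upper bounds also hold with overwhelming probability. We also find the exact order when the Hessians are additionally restricted to grow polynomially. Finally, a third threshold decides whether the whole sequence of criticality measures is guaranteed to converge to zero.

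## 1 Introduction

Trust-region methods minimize a function $f:\mathbb{R}^n\to\mathbb{R}$ by repeatedly minimizing a model of it in a ball (see [6], and [7] for the derivative-free setting). Their progress is measured by
$$
\chi(x)=\|\nabla f(x)\|\quad(q=2)\qquad\text{or}\qquad \chi(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}\quad(q=3).
$$
The index $q$ lets us treat the first- and second-order cases together. The next definition covers fully linear ($q=2$) and fully quadratic ($q=3$) models [7].

**Definition 1.1** *Given $\kappa_e>0$, a model $m$ is* accurate *at $(x,\delta)$ if, for all $\|s\|\le\delta$,*
$$
|m(x+s)-f(x+s)|\le\kappa_e\delta^q,\qquad \|\nabla m(x+s)-\nabla f(x+s)\|\le\kappa_e\delta^{q-1},
$$
*and, when $q=3$, also $\|\nabla^2m(x+s)-\nabla^2f(x+s)\|\le\kappa_e\delta$.*

Bandeira, Scheinberg, and Vicente [1] showed that accuracy is only needed with a certain conditional probability $p$. Gratton, Royer, Vicente, and Zhang [9] then proved that $\mathcal O(\epsilon^{-q})$ iterations suffice to reach $\chi\le\epsilon$, in expectation and with overwhelming probability, when
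$$
p>p_0=\frac{\ln\gamma_1}{\ln(\gamma_1/\gamma_2)}.
$$
Here $\gamma_1<1<\gamma_2$ are the factors that update the radius. By tuning them, any positive $p$ can be accommodated.

One requirement in [9] is not probabilistic: all model Hessians, including those of inaccurate models, must obey a fixed bound. Random sampling provides no such bound by itself, because a random interpolation system can be arbitrarily ill conditioned. *With what probability $r$ must the Hessian bound hold?* Accurate models satisfy it automatically, so $r=p$ corresponds to dropping the assumption altogether.

We answer this question for the two algorithms of [9], left unchanged. Suppose that $p>p_0$ and that the exceptional Hessians are arbitrary. Under the smoothness assumptions of Section 2.1, the worst case expected iteration count has the following exact order.

| Probability of a bounded Hessian | Number of iterations |
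|---|---|
| $r>1-p_0$ | $\epsilon^{-q}$ |
| $r=1-p_0$ | $\epsilon^{-q}\ln(1/\epsilon)$ |
| $r<1-p_0$ | $\epsilon^{-q-\theta}$, where $\theta>0$ solves $r\gamma_1^{-\theta}+(1-r)\gamma_2^{-\theta}=1$ |

Hence the Hessian assumption can be removed at no cost in order when $p>\max\{p_0,1-p_0\}$. If $p\le1/2$, removing it increases the exponent for every choice of factors with $p_0<p$. For example, $\gamma_1=1/2$, $\gamma_2=4$, and $p=r=1/2$ give the exponent $q+\log_2\frac{1+\sqrt5}{2}\approx q+0.694$.

Almost sure convergence of $\chi$ to zero along the whole sequence of iterates is more demanding. For $p\ge p_0$, it is guaranteed exactly when $r\gamma_1^q+(1-r)\gamma_2^q\le1$. With halving and doubling, this means $r\ge4/5$ for $q=2$ and $r\ge8/9$ for $q=3$.

We now review the closest work. A uniform Hessian bound remains common in later analyses, such as [4] and the first-order theories of [2, 3]. Two ways around it are known, and both change the method. One can reset large Hessians, as suggested in [1]. Alternatively, the second-order methods of [1, 2] use a stronger test for increasing the radius, which involves the ratio of the norms of the model gradient and Hessian. It is also remarked in [1], without proof, that the first-order convergence results there do not need the bound (see Remark 4.1).

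For methods with exact gradients, Powell [13] proved convergence when the Hessians grow linearly. Growth of order $k^\alpha$ leads to the sharp bound $\mathcal O(\epsilon^{-2/(1-\alpha)})$ for $\alpha<1$ [8, 12], and to an exponential bound for $\alpha=1$ [8]. Our theorems include such growth conditions, and in our setting the complexity is polynomial for every $\alpha$. The necessity of the threshold $p_0$ itself has been studied for direct search in [10].

We borrow the view of the logarithm of the radius as a random walk from [1, 2, 11], and the separate counting of large and small radii from [5, 9]. The number $\theta$ is the classical Cramér–Lundberg exponent of such a walk.

Section 2 proves the upper bounds and Section 3 the matching lower bounds. Section 4 treats convergence of the whole sequence, and Section 5 lists some open questions.

## 2 Complexity with probabilistically bounded Hessians

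### 2.1 Algorithm and assumptions

The models have the form $m_k(x_k+s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$. We set $\chi_k^m=\|g_k\|$ if $q=2$ and $\chi_k^m=\max\{\|g_k\|,-\lambda_{\min}(H_k)\}$ if $q=3$. For a step $s_k$, let
$$
\mathrm{pred}_k=m_k(x_k)-m_k(x_k+s_k),\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{pred}_k},
$$
with $\rho_k=0$ if $\mathrm{pred}_k=0$.

**Algorithm 2.1** (Algorithms 2.1 and 3.1 of [9]). Fix $\eta_1\in(0,1)$, $\eta_2>0$, $0<\gamma_1<1<\gamma_2$, $0<\delta_0<\delta_{\max}$, and $x_0$. For $k=0,1,\dots$:

1. Build $m_k$ and compute a step with $\|s_k\|\le\delta_k$.
2. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
3. If $\rho_k\ge\eta_1$ and $\chi_k^m\ge\eta_2\delta_k$, call the iteration an *expansion* and set $\delta_{k+1}=\min\{\gamma_2\delta_k,\delta_{\max}\}$. Otherwise set $\delta_{k+1}=\gamma_1\delta_k$.

**Assumption 2.1** *The function $f$ has a lower bound $f_{\rm low}$ with $f(x_0)-f_{\rm low}\le F$, and $\nabla f$ is $L$-Lipschitz, where $F,L>0$. If $q=3$, then $\nabla^2f$ exists and is also $L$-Lipschitz.*

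In particular, $\chi$ is $L$-Lipschitz.

**Assumption 2.2** *For some $\kappa_d\in(0,1]$, every step satisfies*
$$
\mathrm{pred}_k\ge\frac{\kappa_d}2\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\},
$$
*where the ratio is $\infty$ if $H_k=0$. If $q=3$, it also satisfies $\mathrm{pred}_k\ge-\frac{\kappa_d}2\lambda_{\min}(H_k)\delta_k^2$.*

Global minimizers of the model in the trust region satisfy this assumption.

We write $X_k,\Delta_k$ for the random iterates and radii, and $\mathcal F_k$ for the history before iteration $k$. Thus $X_k,\Delta_k$ are $\mathcal F_k$-measurable, and the $k$-th model and step are $\mathcal F_{k+1}$-measurable. Fix $\kappa_{bhm}\ge L+2\kappa_e\delta_{\max}^{q-2}$ and define
$$
S_k=\{\text{the $k$-th model is accurate at }(X_k,\Delta_k)\},\qquad B_k=\{\|H_k\|\le\kappa_{bhm}\}.
$$
For an accurate model and $\|s\|=\delta_k$, we have $\|H_ks\|=\|\nabla m_k(x_k+s)-\nabla m_k(x_k)\|\le L\delta_k+2\kappa_e\delta_k^{q-1}$. Hence $S_k\subset B_k$.

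**Assumption 2.3** *There are $0<p\le r<1$ and $\alpha\in[0,\infty]$ such that, for all $k$,*
$$
\mathbb P(S_k\mid\mathcal F_k)\ge p,\qquad \mathbb P(B_k\mid\mathcal F_k)\ge r,\qquad \|H_k\|\le\kappa_{bhm}(k+1)^\alpha .
$$
*The last condition applies to all realizations and is void when $\alpha=\infty$.*

The setting of [9] is $\alpha=0$. With $r=p$ and $\alpha=\infty$, only accuracy is assumed.

The algorithmic parameters and $q,F,L,\kappa_d,\kappa_e,\kappa_{bhm},p,r,\alpha$ are called the *data*. The letters $c,C$ denote positive constants that depend only on the data and may change from line to line.

Part (a) of the next lemma is a version of [9, Lemmas 2.1 and 3.2].

**Lemma 2.1** *Under Assumptions 2.1 and 2.2, there are $\kappa,\eta>0$, depending only on the data, such that:*

*(a) If $m_k$ is accurate and $\delta_k\le\kappa\chi(x_k)$, then iteration $k$ is an expansion.*

*(b) An expansion with $\|H_k\|\le R\kappa_{bhm}$, $R\ge1$, decreases $f$ by at least $\eta\min\{\delta_k^q,\delta_k^2/R\}$. If $R=1$, it decreases $f$ by at least $\eta\delta_k^q$.*

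**Proof.** Let $d=\max\{1,\delta_{\max}\}$ and
$$
A=\max\left\{\eta_2,\kappa_{bhm},\frac{2\kappa_ed}{\kappa_d(1-\eta_1)}\right\},\qquad\kappa=\frac1{A+\kappa_ed}.
$$
In (a), accuracy gives $\chi_k^m\ge\chi(x_k)-\kappa_ed\,\delta_k\ge A\delta_k\ge\eta_2\delta_k$ and $\|H_k\|\le\kappa_{bhm}$. Assumption 2.2 then gives $\mathrm{pred}_k\ge\kappa_dA\delta_k^q/(2d)$. Thus $|\rho_k-1|\le\kappa_e\delta_k^q/\mathrm{pred}_k\le1-\eta_1$.

For (b), let $\eta'=\frac12\eta_1\eta_2\kappa_d\min\{\eta_2/\kappa_{bhm},1\}$. If $\|g_k\|\ge\eta_2\delta_k$, the decrease is at least $\eta'\delta_k^2/R$. Otherwise $q=3$ and $-\lambda_{\min}(H_k)\ge\eta_2\delta_k$, so it is at least $\eta'\delta_k^3$. Take $\eta=\eta'/d$. □

### 2.2 Behavior of the trust-region radius

A model with a large Hessian can cause an expansion with almost no decrease in $f$. The bound on $\sum_k\delta_k^q$ used in [9] is therefore lost. A weaker deterministic estimate survives when $\alpha<1$. Define
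$$
\nu=\max\left\{q,\frac2{1-\alpha}\right\}\ \text{ if }\alpha<1,\qquad\nu=\infty\ \text{ if }\alpha\ge1 .
$$

**Lemma 2.2** *Let Assumptions 2.1–2.3 hold with $\alpha<1$. For every realization, $u\in(0,\delta_{\max}]$, and $N\ge1$,*
$$
\#\{k<N:\delta_k>u\}\le N/2+Cu^{-\nu}.
$$

**Proof.** Let $E$ be the number of expansions with $k<N$ and $\delta_k>\gamma_1u/\gamma_2$. Lemma 2.1(b) with $R=N^\alpha$ gives $E\le C(u^{-q}+N^\alpha u^{-2})$.

The quantity $w_k=\max\{0,\ln(\delta_k/(\gamma_1u))\}$ increases only at these expansions, and by at most $\ln\gamma_2$. It decreases by $\ln(1/\gamma_1)$ at every other iteration with $\delta_k>u$. The count is therefore at most $C(E+w_0)$, and $w_0\le Cu^{-q}$. Finally, Young's inequality bounds any constant multiple of $N^\alpha u^{-2}$ by $N/2+Cu^{-2/(1-\alpha)}$. □

To use the probability $r$, write $a=\ln\gamma_2$ and $b=-\ln\gamma_1$, so that $p_0=b/(a+b)$. We will compare $\ln\Delta_k$ with a walk that moves by $-b$ with probability $r$ and by $a$ otherwise. Set
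$$
(Pv)(y)=r\,v(y-b)+(1-r)\,v(y+a),\qquad \phi(t)=re^{bt}+(1-r)e^{-at}.
$$
The operator $P$ multiplies the function $e^{-ty}$ by $\phi(t)$. The function $\phi$ is strictly convex and tends to $\infty$ in both directions, with $\phi(0)=1$ and $\phi'(0)=(a+b)(r-1+p_0)$.

Let $\theta$ be the nonzero root of $\phi(t)=1$, and let $\theta=0$ if $r=1-p_0$. Then $\theta$ has the sign of $1-p_0-r$. For $Y\ge1$ and $\mu_0>0$, define
$$
(W,\mu)=\begin{cases}(1,\ \mu_0)&\text{if }\theta<0,\\ (Y,\ \mu_0/Y)&\text{if }\theta=0,\\ (e^{\theta Y},\ \mu_0)&\text{if }\theta>0.\end{cases}\tag{2.1}
$$

**Lemma 2.3** *Fix $\mu_0\in(0,1]$, with $\mu_0<-\theta$ if $\theta<0$. There is $c>0$, depending only on $\mu_0,r,a,b$, with the following property. For every $Y\ge1$, there is a function $v:[0,\infty)\to[1,\infty)$ such that $v(0)=1$, $0\le v'\le\mu v$, and*
$$
(Pv)(y)\le v(y)\left(1-\frac{c\mu}W\mathbf 1_{\{y\le Y\}}\right)\qquad\text{for all }y\ge b.\tag{2.2}
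$$

**Proof.** If $\theta<0$, take $v(y)=e^{\mu y}$ and use $\phi(-\mu)<1$.

If $\theta=0$, take $v(y)=1+\mu_0(1-e^{-y/Y})$. Then $v\le2$, $0\le v'\le\mu$, and
$$
v(y)-(Pv)(y)=\mu_0e^{-y/Y}\big(\phi(1/Y)-1\big).
$$
Since $\phi'(0)=0$ and $\phi''>0$ on $[0,1]$, we have $\phi(1/Y)-1\ge c/Y^2$. This proves (2.2).

If $\theta>0$, let $z_0=e^{-\theta Y}$ and $\Psi(z)=z-z_0\ln(z+z_0)$, so that $0\le\Psi'\le1$ on $[0,\infty)$. Take
$$
v(y)=1+\frac\mu\theta\left[\Psi(1)-\Psi(e^{-\theta y})\right].
$$
Then $v\le1+\mu/\theta$ and $0\le v'\le\mu$. Let $\Gamma$ equal $e^{\theta b}$ with probability $r$ and $e^{-\theta a}$ otherwise, so that $\mathbb E\,\Gamma=1$. With $z=e^{-\theta y}$,
$$
v(y)-(Pv)(y)=\frac{\mu z_0}\theta\,G\!\left(\frac z{z+z_0}\right),\qquad G(w)=-\mathbb E\ln\big(1+w(\Gamma-1)\big).
$$
The function $G$ is strictly convex on $[0,1]$, with $G(0)=G'(0)=0$. The difference is therefore nonnegative. For $y\le Y$ we have $z\ge z_0$, so it is at least $\mu z_0G(1/2)/\theta$. □

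### 2.3 Number of iterations with a small radius

Let $K_\epsilon$ be the first index with $\chi(X_k)\le\epsilon$, and let $N_u=\#\{k<K_\epsilon:\Delta_k\le u\}$. The following estimate does not use the growth condition.

**Lemma 2.4** *Let Assumptions 2.1–2.3 hold with $p>p_0$. There is $\mu_0>0$, depending only on the data, such that for all $u>0$ and $0<\epsilon\le\min\{1,\delta_0/(\kappa\gamma_2)\}$,*
$$
\mathbb E\exp\left(\frac{c\mu}WN_u\right)\le\exp\left(C\mu\epsilon^{-q}\right).
$$
*Here $W,\mu$ are given by (2.1) with $Y=\max\{1,\ln(u/(\gamma_1\kappa\epsilon))\}$.*

**Proof.** Let $\Lambda=2(a+b)/p$ and
$$
\phi_1(t)=pe^{-at}+(1-p)e^{bt},\qquad \phi_2(t)=e^{(a+b)t}\big(pe^{-\Lambda t}+1-p\big).
$$
Both functions equal $1$ at zero, where their derivatives are $-(a+b)(p-p_0)$ and $-(a+b)$. Choose $\mu_0$ admissible for Lemma 2.3 and so small that $\phi_i(t)\le1-ct$ on $[0,\mu_0]$ for $i=1,2$.

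Extend the function of Lemma 2.3 by $v(y)=e^{-\mu y}$ for $y<0$. Then $v\ge1$ and $\ln v$ is $\mu$-Lipschitz on $\mathbb R$. Put $y_k=\ln(\Delta_k/(\gamma_1\kappa\epsilon))$.

Let $I_k=1$ if iteration $k$ is an expansion, $B_k$ occurs, and $y_k>-a$. Let $I_k=0$ otherwise. By Lemma 2.1(b), every realization satisfies
$$
\sum_kI_k\le C\epsilon^{-q}.\tag{2.3}
$$
Set $R_k=e^{-\mu\Lambda I_k}v(y_{k+1})/v(y_k)$. We claim that, on $\{k<K_\epsilon\}$,
$$
\mathbb E(R_k\mid\mathcal F_k)\le1-\frac{c\mu}W\mathbf 1_{\{y_k\le Y\}}.\tag{2.4}
$$
If $y_k\le b$, then $\Delta_k\le\kappa\epsilon$. In that situation $S_k$ implies an expansion, and the cap $\delta_{\max}$ is inactive. There are three cases.

*Case $y_k\le-a$.* Both $y_k$ and $y_{k+1}$ are nonpositive. Thus $R_k=e^{-\mu a}$ on $S_k$, and $R_k\le e^{\mu b}$ always. The conditional expectation is at most $\phi_1(\mu)$.

*Case $-a<y_k\le b$.* We have $I_k=1$ on $S_k$, and $v(y_{k+1})/v(y_k)\le e^{\mu(a+b)}$ always. The conditional expectation is at most $\phi_2(\mu)$.

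*Case $y_k>b$.* Since $v$ is nondecreasing on $[0,\infty)$, we always have $v(y_k)R_k\le v(y_k+a)$. On $B_k$, either $y_{k+1}=y_k-b$ or $I_k=1$. Because $e^{-\mu\Lambda}v(y_k+a)\le v(y_k-b)$, both alternatives give $v(y_k)R_k\le v(y_k-b)$. The conditional expectation is thus at most $(Pv)(y_k)/v(y_k)$, and (2.2) applies.

As $W\ge1$, this proves (2.4). It follows that
$$
v(y_k)\exp\left(\sum_{j<k}\Big[\frac{c\mu}W\mathbf 1_{\{y_j\le Y\}}-\mu\Lambda I_j\Big]\right),
$$
stopped at $K_\epsilon$, is a supermartingale. Its initial value is at most $e^{\mu y_0}$, where $0\le y_0\le C\epsilon^{-q}$. Since $\Delta_j\le u$ implies $y_j\le Y$, the result follows from $v\ge1$, (2.3), and monotone convergence. □

### 2.4 Worst case complexity and global rate

With the convention $\theta/\infty=0$, define
$$
T(\epsilon)=\begin{cases}\epsilon^{-q}&\text{if }r>1-p_0\text{ or }\nu=q,\\ \epsilon^{-q}\ln(1/\epsilon)&\text{if }r=1-p_0\text{ and }\nu>q,\\ \epsilon^{-(q+\theta)/(1+\theta/\nu)}&\text{if }r<1-p_0\text{ and }\nu>q.\end{cases}\tag{2.5}
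$$

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold with $p>p_0$. There are $C,\epsilon_0>0$, depending only on the data, such that for $0<\epsilon\le\epsilon_0$ we have $\mathbb E(K_\epsilon)\le C\,T(\epsilon)$ and*
$$
\mathbb P\big(K_\epsilon>C\,T(\epsilon)\big)\le\begin{cases}\exp(-\epsilon^{-q})&\text{if }r\ne1-p_0,\\ \exp\big(-\epsilon^{-q}/\ln(1/\epsilon)\big)&\text{if }r=1-p_0.\end{cases}
$$

**Proof.** Let $u\le\delta_{\max}$. Lemma 2.4, with the inequalities of Jensen and Markov, gives
$$
\mathbb E(N_u)\le CW\epsilon^{-q},\qquad \mathbb P(N_u>tW\epsilon^{-q})\le\exp\big(-(ct-C)\mu\epsilon^{-q}\big).
$$
Here $\mu=\mu_0$ if $\theta\ne0$, and $\mu\ge c/\ln(1/\epsilon)$ if $\theta=0$. Taking $t$ to be a large constant, we see that it suffices to find $u$ with
$$
W\epsilon^{-q}\le CT(\epsilon)\qquad\text{and}\qquad K_\epsilon\le2N_u+CT(\epsilon).
$$

If $\nu=\infty$, or $\theta<0$, or both $\theta=0$ and $\nu>q$, take $u=\delta_{\max}$. Then $K_\epsilon=N_u$, and the first inequality follows from (2.1).

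In the remaining cases, take $u=\epsilon^{(q+\theta)/(\nu+\theta)}$, which lies in $[\epsilon,\delta_{\max}]$ for small $\epsilon$. Then $W\le C(u/\epsilon)^\theta$ (note that $u=\epsilon$ if $\theta=0$), and
$$
\epsilon^{-q}(u/\epsilon)^\theta=u^{-\nu}=T(\epsilon).
$$
For every integer $N\le K_\epsilon$, Lemma 2.2 gives $N\le N_u+N/2+Cu^{-\nu}$. This is the second inequality. □

Suppose $r\ne1-p_0$ and write $T(\epsilon)=\epsilon^{-\sigma}$. For large $k$, the theorem gives the global rate $\min_{j\le k}\chi(X_j)\le Ck^{-1/\sigma}$ with probability at least $1-\exp(-ck^{q/\sigma})$.

When $r<1-p_0$, the exponent rises continuously from $q$ to $q+\theta$ as $\alpha$ goes from $0$ to $1$. Faster growth costs nothing more. For the second-order method, growth with $\alpha\le1/3$ does not affect the order at all.

**Remark 2.1** Let $q=3$. Suppose that each model interpolates $f$ at $x_k$ and at $(n+1)(n+2)/2-1$ fresh, independent, uniformly distributed points of the trust region. The scaled interpolation matrix is almost surely nonsingular, and its law does not depend on the past. By the interpolation error bounds of [7, Chapter 3], any $p<1$ is attained for a suitable $\kappa_e$. Theorem 2.1 thus gives $\mathcal O(\epsilon^{-3})$ iterations for these models, with no safeguard on their Hessians.

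## 3 Sharpness of the complexity bounds

### 3.1 Construction of the models

Our examples are smooth functions of $x=(\xi,\zeta)\in\mathbb R^2$. Under Assumption 2.1, Taylor's theorem shows that a model is accurate at $(x,\delta)$, with constant $2A+L$, if
$$
\|g-\nabla f(x)\|\le A\delta^{q-1}\qquad\text{and}\qquad\|H-(q-2)\nabla^2f(x)\|\le A\delta^{q-2}.\tag{3.1}
$$
The *Taylor model* is the one with $A=0$.

We also recall a standard criterion [6]. A step with $\|s\|=\delta$ globally minimizes the model in the trust region if $(H+\lambda I)s=-g$ and $H+\lambda I\succeq0$ for some $\lambda\ge0$.

The next lemma produces expansions with a prescribed decrease.

**Lemma 3.1** *Let $0<\tau\le\delta$ and $D=f(x)-f(x+\tau e_1)>0$. Consider the* stiff model
$$
g=\left(-\frac{2D}\tau,\ \eta_2\delta\right)^{\!\top},\qquad H=\frac{gg^\top+\eta_2^2\delta^2e_2e_2^\top}{2D}.
$$
*Its unique minimizer is $\tau e_1$, this step yields an expansion, and $\|H\|\le\|g\|^2/D$.*

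**Proof.** The matrix $H$ is positive definite and $H(\tau e_1)=-g$. The predicted decrease is $-\frac12g^\top(\tau e_1)=D$, so $\rho=1$. The inequality $\|g\|\ge\eta_2\delta$ gives both the expansion and the norm bound. □

### 3.2 A matching lower bound

**Theorem 3.1** *For any choice of the data, there is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a function on $\mathbb R^2$ and random models, satisfying Assumptions 2.1–2.3 with steps that globally solve the subproblems, such that*
$$
\mathbb P\big(K_\epsilon\ge c\,T(\epsilon)\big)\ge1/2 .
$$
*In particular, for $p>p_0$ the worst case value of $\mathbb E(K_\epsilon)$ is of exact order $T(\epsilon)$.*

**Proof.** Write $T=T(\epsilon)$ and $N=\lfloor\iota T\rfloor$, where $\iota\in(0,1)$ will be fixed at the end.

*The function.* Set
$$
L'=\min\{L,\kappa_e/3,2\eta_2\},\qquad \ell=\frac{2\epsilon}{\eta_2},\qquad \ell_*=\frac{4\epsilon}{L'}\ge\ell,\qquad\omega=2\epsilon\,\ell_*^{\,q-2}.
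$$
Both $\omega\ell$ and $\omega\ell_*$ are constant multiples of $\epsilon^q$. Fix a smooth nondecreasing function $h$ with $|h|\le1/2$, with $h(t)=t$ for $|t|\le1/4$, and with $h'$ compactly supported. Let $x_0=0$ and
$$
f(\xi,\zeta)=-F\,h\!\left(\frac{\omega\xi}F\right)+(q-2)\frac{8\epsilon^3}{L'^2}\cos\frac{L'\zeta}{2\epsilon}.
$$
For small $\epsilon$, Assumption 2.1 holds with $L'$ in place of $L$. Moreover $\omega\le2\epsilon$ and $\delta_{\max}\le F/(8\omega)$. At points $(\xi,0)$ with $|\xi|\le F/(4\omega)$,
$$
\nabla f=-\omega e_1,\qquad\nabla^2f=-2(q-2)\epsilon\,e_2e_2^\top,\qquad\chi=2\epsilon .
$$

*Two auxiliary sequences.* In the first case of (2.5), set $d_k=u_k=0$. In the other two cases, replace $\alpha$ by $\min\{\alpha,1\}$, which leaves $T$ unchanged and gives $1/\nu=(1-\alpha)/2$. Then set
$$
\beta=1-\frac{\alpha\theta}{2+\theta}\in(0,1],\qquad d_k=T^{-\beta}(k+1)^{\beta-1},\qquad u_k=c_1\sqrt{(k+1)^\alpha d_k},
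$$
where $c_1>0$ satisfies $c_1\le\delta_{\max}/\gamma_2$ and $5\eta_2^2c_1^2\le\kappa_{bhm}$. For $k<N$ we have $u_k\le c_1$, and
$$
\sum_{k<N}d_k\le\iota^\beta/\beta.\tag{3.2}
$$
If $\theta>0$, the identity $\beta(1+\theta/2)=1+\theta/\nu$ yields
$$
d_k=\epsilon^q(c_1\epsilon/u_k)^\theta.\tag{3.3}
$$
We can arrange that $d_k\le\omega\ell$ whenever $u_k>\ell$. For $\theta>0$, this follows from (3.3) by decreasing $c_1$. For $\theta=0$, it holds for small $\epsilon$ because $d_k=\epsilon^q/\ln(1/\epsilon)$.

*The models.* At each iteration, toss an independent coin that shows heads with probability $r$. While $k<N$ and $x_k\in\Sigma=[0,F/(8\omega)]\times\{0\}$, use the first applicable rule below. In all other situations, use the Taylor model and any global minimizer of it.

1. If the coin shows tails and $\ell<\delta_k\le u_k$, use the stiff model with $\tau=d_k/\omega\le\ell$. This gives an expansion with decrease $d_k$. Since $\omega\le\eta_2\ell$, we have $\|H_k\|\le5\eta_2^2u_k^2/d_k\le\kappa_{bhm}(k+1)^\alpha$.

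2. If $\delta_k\le\ell_*$, use the Taylor model and the step $\delta_ke_1$, which is a global minimizer with $\lambda=\omega/\delta_k$. Here $\rho_k=1$, the decrease is at most $\omega\ell_*$, and an expansion occurs exactly when $\delta_k\le\ell$.

3. Otherwise use $g_k=\omega e_1$ and $H_k=0$. The step $-\delta_ke_1$ is rejected. As $2\omega=L'\ell_*^{q-1}$ and $2\epsilon\le L'\ell_*$, condition (3.1) holds with $A=L'$.

All models other than the stiff ones are accurate, so Assumption 2.3 holds.

*The radius.* Put $Y_k=\ln(\max\{u_k,\ell\}/\ell)$. Under these rules the cap $\delta_{\max}$ is inactive, and $y_k=\ln(\Delta_k/\ell)$ satisfies
$$
y_{k+1}-y_k=\begin{cases}a&\text{if }y_k\le0,\\ -b\text{ on heads},\ a\text{ on tails}&\text{if }0<y_k\le Y_k,\\ -b&\text{if }y_k>Y_k.\end{cases}
$$
Let this recursion define $y_k$ for all $k\le N$, whether or not the iterates stay in $\Sigma$. With $y_*=\ln(\ell_*/\ell)$, set
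$$
Q=\sum_{k<N}\left(d_k+\omega\ell_*\mathbf 1_{\{y_k\le y_*\}}\right).
$$
As long as the rules apply, the total decrease in $f$ equals $\omega\xi_k$ and is at most $Q$. By induction, $Q\le F/8$ implies $x_0,\dots,x_N\in\Sigma$, and hence $K_\epsilon>N$. By Markov's inequality, it remains to ensure $\mathbb E(Q)\le F/16$.

In the first case of (2.5), $Q\le C\iota$ and we are done. For the other cases, let $n_0=\sum_{k<N}\mathbb P(y_k\le0)$ and $J=\lceil y_*/b\rceil$, a constant. From $y_k\le y_*$, a run of $J$ heads forces a visit to $(-\infty,0]$ within $J$ steps. Hence $\sum_{k<N}\mathbb P(y_k\le y_*)\le J+(J+1)r^{-J}n_0$, and (3.2) gives
$$
\mathbb E(Q)\le\iota^\beta/\beta+C\epsilon^q(1+n_0).\tag{3.4}
$$

*Case $\theta>0$.* The conditional mean increment of $e^{-\theta y_k}$ is at most $-(1-e^{-\theta a})$ if $y_k\le0$. It is zero if $0<y_k\le Y_k$, and at most $e^{\theta b}e^{-\theta Y_k}$ if $y_k>Y_k$. Summing, and using $y_0>0$, (3.2), and (3.3), we obtain
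$$
n_0\le C\Big(1+\sum_{k<N}(\ell/u_k)^\theta\Big)\le C\big(1+\epsilon^{-q}\iota^\beta\big).
$$

*Case $\theta=0$.* Let $n_1=\sum_{k<N}\mathbb P(y_k>Y_k)$. The walk has no drift in the middle region, so
$$
an_0-bn_1=\mathbb E(y_N)-y_0\le C\ln(1/\epsilon)
$$
and
$$
\mathbb E(y_{k+1}^2-y_k^2\mid\mathcal F_k)\le(a+b)^2-2bY_k\mathbf 1_{\{y_k>Y_k\}}.
$$
Let $k_1=\lceil\epsilon^{-q}/\ln(1/\epsilon)\rceil$. For $k\ge k_1$, we have $(u_k/\ell)^2\ge c\,\epsilon^{q(1-\alpha)-2}/\ln^2(1/\epsilon)$. Since $\nu>q$ means $q(1-\alpha)<2$, this gives $Y_k\ge c\ln(1/\epsilon)$. Summing the last display yields
$$
n_1\le k_1+C\,\frac{N+y_0^2}{\ln(1/\epsilon)},
$$
and therefore $\epsilon^qn_0\le C\iota+o(1)$ as $\epsilon\to0$.

In both cases, (3.4) gives $\mathbb E(Q)\le C\iota^\beta+o(1)$, with $C$ independent of $\iota$. Choosing $\iota$ small completes the proof. □

## 4 Convergence of the whole sequence

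We now impose no growth condition and ask whether $\chi(X_k)\to0$. The answer depends on
$$
r_q=\frac{\gamma_2^q-1}{\gamma_2^q-\gamma_1^q}.
$$
The condition $r\ge r_q$ is equivalent to $r\gamma_1^q+(1-r)\gamma_2^q\le1$, that is, to $\theta\le-q$. In particular, $r_q>1-p_0$.

### 4.1 A sufficient condition

The proof below starts from a potential of the type used in [2].

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold with $p\ge p_0$ and $r\ge r_q$. Then $\Delta_k\to0$ and $\chi(X_k)\to0$ almost surely.*

**Proof.** Let $\Phi_k=\Delta_k^q+\eta^{-1}(\gamma_2^q-\gamma_1^q)(f(X_k)-f_{\rm low})$. Its increment is always at most $(\gamma_2^q-1)\Delta_k^q$. On $B_k$, Lemma 2.1(b) shows that it is at most $(\gamma_1^q-1)\Delta_k^q$. Since $r\ge r_q$, $\{\Phi_k\}$ is a nonnegative supermartingale and converges almost surely. As $f(X_k)$ converges, so does $\Delta_k$.

By the conditional Borel–Cantelli lemma, $B_k$ occurs infinitely often. Along those indices, $(1-\gamma_1^q)\Delta_k^q\le\Phi_k-\Phi_{k+1}\to0$. Hence $\Delta_k\to0$.

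Next, $p\ge p_0$ gives $\gamma_2^p\gamma_1^{1-p}\ge1$. By the strict arithmetic–geometric mean inequality, $c_2=p\gamma_2+(1-p)\gamma_1-1$ is positive. Fix $\epsilon>0$ and $k$, and let
$$
\bar\delta=\min\left\{\kappa\epsilon,\frac{\delta_{\max}}{\gamma_2},\frac{c_2\epsilon}{2L\gamma_2}\right\},\qquad\tau=\inf\{j\ge k:\Delta_j>\bar\delta\text{ or }\chi(X_j)\le\epsilon\}.
$$
We claim that
$$
\mathbb P\big(\tau<\infty,\ \Delta_\tau>\bar\delta,\ \chi(X_\tau)>\epsilon\mid\mathcal F_k\big)\ge\tfrac12\qquad\text{on }\{\chi(X_k)>2\epsilon\}.\tag{4.1}
$$
This is clear if $\Delta_k>\bar\delta$, so assume the opposite. For $k\le j<\tau$, the radius is multiplied by $\gamma_2$ with conditional probability at least $p$, and by $\gamma_1$ otherwise. Thus $\ln\Delta_{\min\{j,\tau\}}$ is a submartingale bounded above, and it converges. Its jumps before $\tau$ have size at least $\min\{a,b\}$, so $\tau<\infty$ almost surely.

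For the same indices, $\mathbb E(\Delta_{j+1}-\Delta_j\mid\mathcal F_j)\ge c_2\Delta_j$. Therefore
$$
\mathbb E\Big(\sum_{k\le j<\tau}\Delta_j\,\Big|\,\mathcal F_k\Big)\le\frac{\gamma_2\bar\delta}{c_2}\le\frac\epsilon{2L}.
$$
The event $\chi(X_\tau)\le\epsilon$ requires this sum to be at least $\epsilon/L$. Markov's inequality now proves (4.1).

The events $E_k=\{\sup_{j\ge k}\Delta_j>\bar\delta\}$ decrease to a null event. For each $i$, Lévy's zero–one law gives
$$
\limsup_{k}\mathbb P(E_k\mid\mathcal F_k)\le\lim_k\mathbb P(E_i\mid\mathcal F_k)=\mathbf 1_{E_i}.
$$
Hence $\mathbb P(E_k\mid\mathcal F_k)\to0$ almost surely. By (4.1), $\chi(X_k)\le2\epsilon$ for all large $k$. Let $\epsilon$ tend to zero along a sequence. □

### 4.2 Necessity of the condition

**Theorem 4.2** *Fix $q$, the algorithmic parameters, and $r\in(0,r_q)$. There are a function on $\mathbb R^2$, constants $F,L,\kappa_e,\kappa_{bhm}$, and random models satisfying Assumptions 2.1–2.3 with $p=r$ and $\alpha=\infty$, such that the steps globally solve the subproblems and, almost surely,*
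$$
\limsup_k\Delta_k>0\qquad\text{and}\qquad\limsup_k\|\nabla f(X_k)\|\ge1.
$$

**Proof.** By continuity, there is $t\in(1,q)$ with $c_3=r\gamma_1^t+(1-r)\gamma_2^t-1>0$. Define
$$
\ell(\xi)=\ell_0(1+\xi^2)^{-1/(2t-2)},\qquad\omega(\xi)=\eta_2\ell(\xi)^{q-1}.
$$
Then $\omega$ is integrable, whereas $\int_0^\infty\ell^{t-1}=\infty$. Also $|\omega'|\le C_0\omega$, with $C_0$ independent of $\ell_0$.

Let $\delta_*=\delta_{\max}/\gamma_2$ and $\zeta_*=\gamma_1\delta_*/2$. Choose $0<\ell_0\le\min\{\delta_0,\zeta_*\}$ with $e^{-C_0\ell_0}\ge\eta_1$. Take a smooth compactly supported $\psi$ that vanishes near $0$ and has $\psi(\zeta_*)=0$ and $\psi'(\zeta_*)=1$. The function
$$
f(\xi,\zeta)=\int_\xi^\infty\omega(w)\,dw+\psi(\zeta)
$$
is bounded, as are its derivatives up to order three.

Start from $x_0=0$. The iterates will stay on the lines $\zeta=0$ and $\zeta=\zeta_*$. Write $\ell_k=\ell(\xi_k)$ and $\omega_k=\omega(\xi_k)$, and use the first applicable rule.

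1. If $\zeta_k=\zeta_*$ or $\delta_k>\delta_*$, let $s=(\ell_k,\pm\zeta_*)$ be the step that leads to the other line. With $D=f(x_k)-f(x_k+s)>0$, take $H_k=2D\|s\|^{-2}I$ and $g_k=-H_ks$. If $\zeta_k=\zeta_*$, the preceding radius exceeded $\delta_*$. In either situation, then, $\delta_k>\gamma_1\delta_*\ge\|s\|$. The step $s$ minimizes the model and is accepted with $\rho_k=1$.

2. If $\delta_k\le\ell_k$, take $g_k=-\omega_ke_1$ and $H_k=-(q-2)\eta_2\delta_ke_2e_2^\top$. The step $\delta_ke_1$ is a global minimizer, with $\lambda=\omega_k/\delta_k$. We have $\rho_k\ge e^{-C_0\ell_0}\ge\eta_1$ and $\chi_k^m\ge\eta_2\delta_k$, so this is an expansion.

3. Otherwise toss a fresh coin. With probability $r$, take $g_k=\omega_ke_1$ and $H_k=0$, so that the step is rejected. With probability $1-r$, take the stiff model with $\tau=\ell_k$, which gives an expansion.

In all cases $0\le\xi_{k+1}-\xi_k\le\ell_k$, so $\ell_k$ is nonincreasing. The radius decreases only when it exceeds $\ell_k$. By induction, $\delta_k\ge\gamma_1\ell_k$ for all $k$.

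On the line $\zeta=0$, both $\|\nabla f(x_k)\|$ and $\|\nabla^2f(x_k)\|$ are therefore at most a constant times $\delta_k^{q-1}$. In rule 1, $g_k$ and $H_k$ are uniformly bounded and $\delta_k$ is bounded away from zero. Hence all models except the stiff ones satisfy (3.1) with a common $A$. Assumption 2.3 then holds with $\kappa_e=2A+L$.

Every realization satisfies $\sum_j\ell_j^t=\infty$. This is clear if $\xi_j$ is bounded. Otherwise,
$$
\sum_j\ell_j^t\ge\sum_j\ell_j^{t-1}(\xi_{j+1}-\xi_j)\ge\int_0^\infty\ell^{t-1}=\infty .
$$
Consequently $\sum_j\delta_j^t=\infty$.

Fix $k$, and let $k'$ be the first index from $k$ onward at which rule 1 applies. For $k\le j<k'$ the cap is inactive, and $\mathbb E(\Delta_{j+1}^t\mid\mathcal F_j)\ge(1+c_3)\Delta_j^t$. Thus
$$
c_3\,\mathbb E\sum_{k\le j<k'}\Delta_j^t\le\delta_{\max}^t,
$$
which forces $k'<\infty$ almost surely. Rule 1 therefore applies infinitely often. So $\Delta_k>\delta_*$ infinitely often, and infinitely many iterates lie on the line $\zeta=\zeta_*$, where $\|\nabla f\|\ge1$. □

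**Remark 4.1** This example relies on Algorithm 2.1 being able to accept a step while reducing the radius, a feature pointed out in [9, Remark 2.1]. Suppose instead that steps are accepted only at expansions, as in [1, Algorithm 3.1]. Then $p\ge p_0$ alone gives $\chi(X_k)\to0$ almost surely.

To see this, note that (4.1) did not use $r$. Choose $J$ with $\gamma_1^{J-1}\delta_{\max}\le\bar\delta$. From time $\tau$, the next $J$ models are accurate with conditional probability at least $p^J$. The iterate then stays fixed until an expansion occurs. By Lemma 2.1, this happens within these $J$ iterations and decreases $f$ by at least $\eta(\gamma_1\bar\delta)^q$. Such decreases occur only finitely often, so the last paragraph of the proof of Theorem 4.1 applies, with $E_k$ the event that one occurs at or after iteration $k$.

## 5 Remarks on open questions

Three thresholds govern the algorithms of [9] once the Hessian bound becomes probabilistic. The condition $p>p_0$ drives small radii upward, and $r>1-p_0$ drives large radii downward. The condition $r\ge r_q$ makes returns to a large radius rare enough that they eventually stop. When the second or third condition fails, our examples show what can be lost by omitting safeguards such as those of [1, 2].

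Our lower bounds use adversarial models, and the function in Theorem 3.1 depends on $\epsilon$. We do not know whether a standard sampling scheme, for instance one that reuses old points, can exhibit the exponent $q+\theta$. The iterates in Theorem 4.2 are unbounded, and it remains open whether $r_q$ is still the threshold for functions with compact level sets. The corresponding threshold under a growth condition with $0<\alpha<\infty$ is also open.
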